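# A Three-Halves Law for Bias Bounties in Which Hunters Choose the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bias bounties of Globus-Harris, Kearns and Roth, participants are paid for improving a model on a group of their choice, as measured by a loss that the organizer fixes. At most $1/\epsilon$ improvements of size $\epsilon$ can occur, so proportional payments have a bounded total. We ask what happens when each participant also chooses the loss. For every fixed number of labels, the optimal number of updates turns out to be $\Theta(\epsilon^{-3/2})$, whereas multicalibration and omniprediction methods give $O(\epsilon^{-2})$. Our mechanism keeps every accepted group approximately monotone under all bounded losses at once, and our lower bound applies to every mechanism. As a result, a payment schedule can be funded from a fixed budget if and only if it pays $O(G^{3/2})$ for an improvement of size $G$. The main tool is a new inequality for martingales in the probability simplex, whose exponent does not depend on the dimension.

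## 1 Introduction

A model that predicts probabilities usually serves people who disagree about the cost of its mistakes. One community may be harmed mainly by false positives and another by false negatives. A complaint about bias therefore names a way of measuring harm as well as a group that suffers it.

Globus-Harris, Kearns and Roth [1] showed how to process complaints automatically. A "bias hunter" submits a group $g$ and a model $h$ that beats the deployed model on $g$. The organizer checks the claim on a holdout set, pays the hunter, and patches the model. Each patch lowers one fixed loss, so the improvements telescope and the cost of the program is known in advance. The hunter is free to choose $g$ and $h$, but has no say over the loss.

Suppose the hunter chooses the loss too. There is still no inherent tradeoff, because the true conditional probabilities are optimal for every group under every loss. But improvements in different losses do not telescope. How many can there be, and what can the organizer afford to pay for them?

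Call the size of the group times the improvement on it the *gain* of a submission. With $K$ labels, we prove the following.

- There is a mechanism whose accepted gains satisfy $\sum_t G_t^{3/2}=O(K^2)$. It makes $O(K^2\epsilon^{-3/2})$ updates, including the repairs that keep all accepted groups approximately monotone under every bounded loss (Theorem 8).
- For binary labels and cost-sensitive errors, $8\epsilon^{-3/2}$ updates suffice, each described by four numbers (Theorem 10).
- Every mechanism can be made to face $\Omega(\epsilon^{-3/2})$ submissions of gain $\epsilon$, even with two labels and non-adaptive hunters (Theorem 12).
- Proportional payments therefore cost $\Theta(T^{1/3})$ after $T$ updates in the worst case, for fixed $K$. The schedules with a bounded total are exactly those that pay $O(G^{3/2})$ (Corollary 13).

The upper bound restores a telescoping sum. We embed the hunters' losses in an increasing sequence of larger decision problems. Adding up $T$ losses would do this with payoffs of size $T$. We show that size $O(T^{1/3})$ suffices in every fixed dimension (Theorem 5).

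### 1.1 Limitations and Open Questions

The exponent of $\epsilon$ is tight, but we only place the dependence on $K$ between $K^{1/4}$ and $K^2$. Our constant for general $K$ is large, so the improvement there is asymptotic.

The general mechanism uses time and data that are polynomial for fixed $K$ but exponential in $K$. For a finite menu of losses we make the data polynomial in $K$ (Theorem 9), and we do not know whether the time can be made so too. We do not claim that our holdout sizes are optimal. Finally, we study the budget against arbitrary hunters, and do not model how hunters respond to prices.

### 1.2 Related Work

We take certificates, holdout checking and repairs from [1]; a deployment is described in [2]. Telescoping payments for a single loss appear earlier in Abernethy and Frongillo [3]. We reuse the holdout set by the description length method [4, 5], as [1] does.

One forecast can serve many losses. This is the subject of omniprediction [6, 7], decision calibration [8, 9] and, with groups, panprediction [10, 11], all of which build on multicalibration [12]. These methods give the best earlier bound that we know for our question. A submission of gain $\epsilon$ exhibits a bounded function with correlation $\epsilon$ with the residual. A gradient step then lowers the squared error by $\epsilon^2/K$, so $O(\epsilon^{-2})$ updates suffice for fixed $K$.

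Recent work bounds other resources. Casacuberta et al. [13] obtain omniprediction from $O(\epsilon^{-2})$ calls to a conditional multiaccuracy oracle and prove lower bounds for that oracle. Rivkin, Okoroafor and Kim [14] show that multi-class omniprediction for all Lipschitz losses needs a number of samples exponential in $K$.

Our general update is the familiar split-and-merge step for branching programs [15, 6]; see also the merging of predictors in [16]. Our contribution is its analysis. Our binary update is close in spirit to the method of Gibbs and Tibshirani [17] for combining classifiers trained at different cost ratios.

The closest mathematical precedent is the $n^{1/3}$ bound on the overhang of a stack of blocks, due to Paterson et al. [18]. They control local movements of mass on a line by playing two potentials against each other, and our binary argument is a relative of theirs. Florescu, Peres and Rácz [19] study local moves in higher dimensions, where the exponent depends on the dimension. Our lower bound uses their greedy toppling process. Our upper bound must handle moves that are not local, and it starts instead from backward convexification, as in Aumann and Maschler [20].

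It matters that each hunter applies one loss to everyone. If the loss could vary between individuals, the gains could measure the $L_1$ variation of a bounded martingale, which can be of order $\sqrt T$ [21].

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, with $|\mathcal Y|=K\ge2$. We identify a holdout set $D\sim\mathcal D^n$ with its empirical distribution. Let $\mathcal P\subset\mathbb R^K$ be the probability simplex, with vertices $e_y$. A *model* is a map $f:\mathcal X\to\mathcal P$. A *group* is a map $g:\mathcal X\to\{0,1\}$, with mass $\mu_g=\Pr_{\mathcal D}[g(x)=1]$. Throughout, $\epsilon,\delta\in(0,1)$.

**Definition 1 (Losses).** A *loss* is a function $\ell:\mathcal A\times\mathcal Y\to[0,1]$ on any action set $\mathcal A$, together with a best response
$$k_\ell(p)\in\arg\min_{\alpha\in\mathcal A}\ p\cdot\ell(\alpha,\cdot)\qquad(p\in\mathcal P).$$
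We write $L_\ell(f,g)=\mathbb E_{\mathcal D}[\ell(k_\ell(f(x)),y)\mid g(x)=1]$.

The basic example has $\mathcal A=\mathcal Y=\{0,1\}$. The *cost-sensitive loss* $\ell_v$ charges $v$ for a false positive and $1-v$ for a false negative. Its best response is $1$ when the predicted probability of $y=1$ exceeds $v$, and
$$\ell_v(\alpha,y)-\ell_v(\alpha',y)=(\alpha'-\alpha)(y-v).\tag{1}$$

**Definition 2 (Gain).** A *submission* consists of a group $g$, a loss $\ell$ and a policy $h:\mathcal X\to\mathcal A$. Its *gain* against $f$ is
$$G_{\mathcal D}(f;g,h,\ell)=\mathbb E_{\mathcal D}\big[g(x)\big(\ell(k_\ell(f(x)),y)-\ell(h(x),y)\big)\big].$$
Its *holdout gain* $G_D$ is defined in the same way.

For a fixed loss, the gain is the product $\mu\cdot\Delta$ of a certificate of sub-optimality in [1].

A *mechanism* starts with a model $f_0$ and a holdout set of some fixed finite size. After each submission it may publish a new model, which can depend arbitrarily on the holdout set, its own coins and the submissions so far.

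**Observation 3.** Overwriting the model with the hunter's proposal, as in [1], can cycle. Let $\mathcal X$ be one point with $\Pr[y=1]=1/2$. The forecast $1$ beats the forecast $0$ by $1/4$ under $\ell_{1/4}$, and the forecast $0$ beats the forecast $1$ by $1/4$ under $\ell_{3/4}$.

## 3 Updates Under Changing Losses

To avoid cycling, we use a submission as a feature. We split each level set of the model according to the submission and re-estimate the label distribution on the pieces.

**Definition 4 (Refits).** Fix a distribution, a model $f$ and a submission $(g,h,\ell)$. A model $f'$ is an *$\eta$-refit* if $\mathcal X$ has a finite partition such that:

1. on each cell, $f$, $g$ and $f'$ are constant, and each coordinate of $\ell(h(x),\cdot)$ varies by at most $\eta$; and
2. on each cell of positive mass, $f'$ is within $\eta$ in $\|\cdot\|_1$ of the conditional label distribution.

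We now construct the potential that bounds a sequence of refits. For a finite set $S\subset\mathcal P$, a *proper score* is a map $s:S\to\mathbb R^K$ with $p\cdot s(p)\ge p\cdot s(q)$ for all $p,q\in S$. Each loss gives one, namely $s(p)=-\ell(k_\ell(p),\cdot)$.

**Theorem 5 (Nesting).** Let $s_1,\dots,s_T$ be proper scores on $S$ with $\|s_t(p)\|_\infty\le a_t\le1$. Put
$$B=\max\Big\{K^2,\ \sum_t a_t^3\Big\},\qquad V=200\,K^{4/3}B^{1/3}.$$
There are proper scores $r_1,\dots,r_T$ on $S$ such that, with $\psi_t=r_t+s_t$, every $p\in S$ satisfies:

1. $p\cdot\psi_1(p)\le p\cdot\psi_2(p)\le\dots\le p\cdot\psi_T(p)$; and
2. $\|r_t(p)\|_\infty\le V$ and $\|\psi_t(p)\|_\infty\le V$ for all $t$.

The proof works backwards in time. At each step we lower a function just enough that it stays convex after the value function of $s_t$ is subtracted. This raises its convex conjugate. The key point is that the conjugate stays *unchanged* on most of space and on half of every cube of a suitable size. Any rise must therefore have a large gradient, and convexity limits the total of the squared gradients.

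*Proof.* Let $Q=S\cup\{\pm2e_y:y\in\mathcal Y\}$, and define $\phi_t(q)=\max_{p\in S}q\cdot s_t(p)$ on $Q$. For $q\notin S$, set $s_t(q)=s_t(p)$ for a maximizing $p$. Then $|\phi_t|\le2$, and
$$q'\cdot s_t(q)\le\phi_t(q')\quad\text{for all }q,q'\in Q,\text{ with equality if }q'=q.\tag{2}$$

For $F:Q\to\mathbb R$, write
$$F^*(z)=\max_{q\in Q}\big(q\cdot z-F(q)\big),\qquad F^{**}(q)=\max_{z\in\mathbb R^K}\big(q\cdot z-F^*(z)\big)\le F(q).$$
The second maximum is attained, since it is a feasible and bounded linear program. Set $\Psi_{T+1}=0$, and for $t=T,\dots,1$ set
$$R_t=(\Psi_{t+1}-\phi_t)^{**},\qquad \Psi_t=R_t+\phi_t.$$
Then $\Psi_t\le\Psi_{t+1}$. Let $W_t=\Psi_t^*$ and $u_t=W_t-W_{t+1}$. Each $W_t$ is convex and piecewise linear with $\|\nabla W_t\|_2\le2$. Each $u_t$ is nonnegative, bounded and Lipschitz. Also $W_{T+1}(z)=2\|z\|_\infty$.

Let $\lambda=2(KB)^{1/3}\ge2K$, and let $\gamma$ be the probability density on $\mathbb R^K$ proportional to $e^{-\|z\|_\infty/\lambda}$. Define
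$$I_t=\int u_t\,\gamma,\qquad E_t=\int\|\nabla u_t\|_2^2\,\gamma,\qquad I=\sum_tI_t.$$

**Step 1: $u_t$ has many zeros.** Off a finite union of hyperplanes, the maximum defining $(\Psi_{t+1}-\phi_t)^*(z)$ is attained at a unique $q=q(z)$. Put $\tau(z)=z+s_t(q)$, so that this maximum equals $q\cdot\tau(z)-\Psi_{t+1}(q)$. For every $q'\in Q$, the definition of $R_t$ and (2) give
$$q'\cdot\tau(z)-\Psi_t(q')=\big[q'\cdot z-R_t(q')\big]+\big[q'\cdot s_t(q)-\phi_t(q')\big]\le(\Psi_{t+1}-\phi_t)^*(z)\le W_{t+1}(\tau(z)).$$
Hence $u_t(\tau(z))=0$.

For $q'\ne q$, (2) also gives
$$q'\cdot\tau(z)-\Psi_{t+1}(q')\le q'\cdot z-(\Psi_{t+1}-\phi_t)(q')<q\cdot\tau(z)-\Psi_{t+1}(q).$$
So $q$ is the unique maximizer defining $W_{t+1}(\tau(z))$. Thus $\tau(z)$ determines $q$, and therefore $z$.

The map $\tau$ is an injective piecewise translation, so it preserves Lebesgue measure. It moves points by at most $a_t$ in $\|\cdot\|_\infty$, and its image lies in $\{u_t=0\}$. This has two consequences.

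- Since $\gamma(\tau(z))\ge e^{-a_t/\lambda}\gamma(z)$, the set $\{u_t>0\}$ has $\gamma$-measure at most $a_t/\lambda$. In particular $u_t\equiv0$ if $a_t=0$.
- Suppose $a_t>0$ and let $\rho=2Ka_t\le\lambda$. A cube of half-side $\rho$ contains the image of the concentric cube of half-side $\rho-a_t$. So $u_t$ vanishes on a fraction at least $(1-\frac1{2K})^K\ge\frac12$ of it.

**Step 2: a rise needs a gradient.** This is the standard Poincaré argument. Assume $a_t>0$, since otherwise (3) below is trivial. Let $\xi$ be uniform on $[-\rho,\rho]^K$. By the second consequence,
$$u_t(z)\le2\,\mathbb E|u_t(z+\xi)-u_t(z)|\le2\,\mathbb E\int_0^1|\xi\cdot\nabla u_t(z+\theta\xi)|\,d\theta.$$
Integrate against $\gamma$ and substitute $z'=z+\theta\xi$. We have $\gamma(z'-\theta\xi)\le e\,\gamma(z')$, and $\mathbb E|\xi\cdot w|\le\rho\|w\|_2/\sqrt3$ for every vector $w$. Therefore
$$I_t\le7Ka_t\int\|\nabla u_t\|_2\,\gamma.$$
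The gradient of the nonnegative function $u_t$ vanishes almost everywhere on $\{u_t=0\}$. Cauchy–Schwarz and the first consequence give
$$I_t\le7K\lambda^{-1/2}\,a_t^{3/2}E_t^{1/2}.\tag{3}$$

**Step 3: the gradients have a bounded total.** The function $u_t\gamma$ is nonnegative and Lipschitz, and both it and its gradient decay exponentially. Since $W_t$ is convex,
$$\int\nabla(u_t\gamma)\cdot\nabla W_t\le0.$$
(Mollify $W_t$, integrate by parts, and use that the Laplacian is nonnegative.) As $\|\nabla\gamma\|_2=\gamma/\lambda$ almost everywhere, it follows that $\int(\nabla u_t\cdot\nabla W_t)\gamma\le2I_t/\lambda$. Now integrate the identity
$$\|\nabla u_t\|_2^2=\|\nabla W_{t+1}\|_2^2-\|\nabla W_t\|_2^2+2\nabla u_t\cdot\nabla W_t$$
against $\gamma$ and sum over $t$. The first two terms telescope, leaving
$$\sum_tE_t\le4+4I/\lambda.\tag{4}$$

Sum (3) using Cauchy–Schwarz, and substitute (4) and $B=\lambda^3/(8K)$. This gives
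$$(I/\lambda)^2\le24.5\,K\,(1+I/\lambda),$$
so $I/\lambda\le24.5K+1\le26K$.

The density $\gamma$ has mean zero, and $\int\|z\|_\infty\gamma=K\lambda$. By Jensen's inequality,
$$\max_{q\in Q}\big(-\Psi_1(q)\big)=W_1(0)\le\int W_1\gamma=2K\lambda+I\le V_0:=56K^{4/3}B^{1/3}.$$
Thus $-V_0\le\Psi_1\le\dots\le\Psi_T\le0$ on $Q$, and $-V_0-2\le R_t\le2$.

**Step 4: recovering the scores.** For $p\in S$, let $z$ attain the maximum defining $R_t(p)$. Then
$$R_t(p)+z\cdot(q-p)\le R_t(q)\quad\text{for all }q\in Q.\tag{5}$$
Choosing $q=\pm2e_y$ with $q\cdot z=2\|z\|_\infty$ shows that $\|z\|_\infty\le V_0+4$. Define
$$r_t(p)=z+(R_t(p)-z\cdot p)\mathbf 1.$$
For $q\in S$, the left side of (5) equals $q\cdot r_t(p)$ and the right side equals $q\cdot r_t(q)$. So $r_t$ is proper. Moreover $p\cdot\psi_t(p)=\Psi_t(p)$, which proves the first claim. The entries of $r_t(p)$ and $\psi_t(p)$ are at most $3V_0+11\le V$ in absolute value, which proves the second. ∎

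The scores $\psi_t$ now play the role that the organizer's fixed loss plays in [1]. Let $C_0=1000^{3/2}$.

**Theorem 6 (Three-halves law).** Fix any distribution. For $t=1,\dots,T$, suppose that $(g_t,h_t,\ell_t)$ has gain $G_t\ge0$ against $f_{t-1}$, and that $f_t$ is an $\eta$-refit of $f_{t-1}$ for this submission. If $\eta T\le1$, then
$$\sum_{t=1}^TG_t^{3/2}\le C_0K^2.$$

*Proof.* Let $S$ be a finite set containing the values of $f_0,\dots,f_T$. Apply Theorem 5 with $a_t=\sqrt{G_t}$ and $s_t(p)=-a_t\ell_t(k_{\ell_t}(p),\cdot)$. Put $\psi_{T+1}=\psi_T$ and
$$\Phi_t=\mathbb E[\psi_{t+1}(f_t(x))\cdot e_y]\in[-V,V].$$
Let $d_t(x)$ be the loss vector of the patched policy. It equals $\ell_t(h_t(x),\cdot)$ if $g_t(x)=1$, and $\ell_t(k_{\ell_t}(f_{t-1}(x)),\cdot)$ otherwise.

The maps $r_t\circ f_{t-1}$ and $\psi_{t+1}\circ f_t$ are constant on the cells of the refit. The map $d_t$ is within $\eta$ in $\|\cdot\|_\infty$ of a $[0,1]^K$-valued map that is constant on cells. Hence
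$$\big|\mathbb E[w(x)\cdot(e_y-f_t(x))]\big|\le\begin{cases}V\eta&\text{for }w=r_t\circ f_{t-1}\text{ or }w=\psi_{t+1}\circ f_t,\\ 3\eta&\text{for }w=d_t.\end{cases}\tag{6}$$
Using (6), then propriety and optimality of the best response, and then nesting and (6) again,
$$\begin{aligned}
\Phi_{t-1}+a_tG_t&=\mathbb E\big[(r_t(f_{t-1})-a_td_t)\cdot e_y\big]\\
&\le\mathbb E\big[(r_t(f_{t-1})-a_td_t)\cdot f_t\big]+(V+3)\eta\\
&\le\mathbb E\big[\psi_t(f_t)\cdot f_t\big]+(V+3)\eta\\
&\le\Phi_t+(2V+3)\eta.
\end{aligned}$$
Summing over $t$ gives
$$\sum_ta_t^3\le\sum_ta_tG_t\le5V=1000K^{4/3}B^{1/3}.\tag{7}$$
Since $B=\max\{K^2,\sum_ta_t^3\}$, we conclude that $\sum_ta_t^3\le C_0K^2$. ∎

The case $\eta=0$ is a statement about the value of information.

**Corollary 7.** Let $M_0,\dots,M_T$ be a martingale taking finitely many values in $\mathcal P$. Write $\underline\ell(p)=p\cdot\ell(k_\ell(p),\cdot)$ for the Bayes risk. Then
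$$\sum_{t=1}^T\Big(\sup_\ell\ \mathbb E\big[\underline\ell(M_{t-1})-\underline\ell(M_t)\big]\Big)^{3/2}\le C_0K^2.$$

*Proof.* Let $x$ be the whole path and draw $y$ from $M_T$. For any losses $\ell_t$, take $f_t=M_t$, $g_t\equiv1$ and $h_t=k_{\ell_t}(M_t)$. The gain is $\mathbb E[\underline{\ell}_t(M_{t-1})-\underline{\ell}_t(M_t)]\ge0$. The partition by $(M_0,\dots,M_t)$ makes $f_t$ a $0$-refit. ∎

## 4 Running the Bounty on a Holdout Set

We apply Theorem 6 to the empirical distribution. This makes the budget guarantee hold for every holdout set. Randomness is needed only to transfer the other guarantees to $\mathcal D$.

### 4.1 Unrestricted Losses

Set
$$T^*=\big\lfloor C_0K^2(3\epsilon/4)^{-3/2}\big\rfloor+1,\qquad\eta=1/T^*,\qquad N=KT^*.$$
Let $\Gamma=\{p\in\mathcal P:Np\in\mathbb Z^K\}$. Every point of $\mathcal P$ is within $K/N=\eta$ of $\Gamma$ in $\|\cdot\|_1$. We assume that $f_0$ takes values in $\Gamma$, rounding it beforehand if necessary.

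Let $\mathcal G$ consist of the whole population and the groups accepted so far. When the current model is $f_t$, there are two kinds of *repair candidate*:

- previously accepted submissions;
- triples $(g,k_\ell\circ f_j,\ell)$, where $g\in\mathcal G$, $j<t$, and $\ell$ is any loss.

The *summary* of a hunter's submission is $\sigma(x)=(g(x),\lfloor N\ell(h(x),\cdot)\rfloor)$. The summary of a candidate of the second kind is $\sigma(x)=(g(x),f_j(x))$.

> **Algorithm 1: TableUpdate$(f,\sigma)$.**
> 1. For each value of $(f(x),\sigma(x))$, compute the label distribution of the holdout points with that value, and round it to a nearest point of $\Gamma$ in $\|\cdot\|_1$. If there are no such points, keep $f(x)$.
> 2. Return the model that looks up $(f(x),\sigma(x))$ in this table.

> **Algorithm 2: OpenLossBounty.** For each submission:
> 1. If its holdout gain is below $3\epsilon/4$, reject it and go to the next submission.
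> 2. Otherwise accept it and pay $\bar G^{3/2}$, where $\bar G$ is its holdout gain rounded down to a multiple of $\epsilon/4$. Apply TableUpdate with its summary.
> 3. While some repair candidate has holdout gain at least $3\epsilon/4$, apply TableUpdate with that candidate's summary.
> 4. Publish the current model.

The search over all losses in step 3 is a linear program for each pair $(g,j)$. The gain depends on $\ell$ only through the table $b(p)=\ell(k_\ell(p),\cdot)$ for $p\in\Gamma$, and it is linear in $b$. The possible tables are exactly the maps $b:\Gamma\to[0,1]^K$ with $p\cdot b(p)\le p\cdot b(q)$ for all $p,q\in\Gamma$, since any such table is itself a loss with action set $\Gamma$.

**Theorem 8.** On every holdout set, Algorithm 2 makes fewer than $T^*=O(K^2\epsilon^{-3/2})$ updates, repairs included, and pays at most $C_0K^2$ in total.

There is also an absolute constant $c$ with the following property. Suppose that at most $U$ submissions are made, possibly adaptively, and that $n\ge(K/\epsilon)^{cK}\log(2U/\delta)$. Then with probability at least $1-\delta$:

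1. Every rejected submission has gain below $\epsilon$, and every accepted submission has gain at least $\epsilon/2$.
2. No accepted submission has gain $\epsilon$ or more against a model published after it.
3. Whenever $f_t$ is published, for every $g\in\mathcal G$, every $j<t$ and every loss $\ell$,
$$L_\ell(f_t,g)\le L_\ell(f_j,g)+\epsilon/\mu_g.$$

*Proof.* With respect to $D$, every update is an $\eta$-refit for a triple of gain at least $3\epsilon/4$. If there were $T^*$ updates, the first $T^*$ would contradict Theorem 6. So there are fewer, and Theorem 6 applied to all of them bounds the payments.

Now fix the hunters' coins. The *transcript* lists, for each update, its round, its table, any payment, and the accepted submission or pair $(g,j)$ that it used. The transcript determines everything that the hunters see. It therefore determines all submissions and all models.

A table has at most $m=2(N+1)^{2K}$ entries, each in $\Gamma$. So the logarithm of the number of possible transcripts is
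$$\Lambda=O\big(T^*(\log 2U+mK\log N)\big).$$

For each possible transcript, consider two families of gains:

- the gain of each of its submissions against each of its models;
- the expressions $\mathbb E[g(x)(b(f_t(x))-b(f_j(x)))\cdot e_y]$, for its models $f_t,f_j$, its groups $g\in\mathcal G$, and all $b:\Gamma\to\{0,1\}^K$.

In total these are $e^{O(\Lambda)}$ expectations of $[-1,1]$-valued functions that do not depend on $D$. By Hoeffding's inequality, all are estimated to within $\epsilon/4$ with probability $1-\delta$ once $n$ is a large enough multiple of $\epsilon^{-2}(\Lambda+\log(1/\delta))$. The assumed $n$ suffices. By linearity, the estimate extends to all $b:\Gamma\to[0,1]^K$.

The first conclusion now follows from the threshold in step 1, and the other two from the stopping rule in step 3. ∎

The proof of Theorem 6 used the refit property only through (6). This lets us remove the exponential dependence on $K$ from the holdout size when the losses have short descriptions.

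**Theorem 9.** Suppose that the hunters choose from a known finite set $\mathcal L$ of losses. Then the guarantees of Theorem 8 can be achieved with
$$n=\mathrm{poly}(K,1/\epsilon)\cdot\log(2U|\mathcal L|/\delta),$$
with $8C_0$ in place of $C_0$ and with the third conclusion restricted to $\ell\in\mathcal L$.

*Proof.* Define $T^*$ and $\eta$ using $8C_0$, and use the finer grid $N=4K^2/\eta^2$. In the proof of Theorem 6, take $S=\Gamma$ and round $a_t=\sqrt{G_t}$ down to a power of two. Given (6), inequality (7) still holds, so $\sum_tG_t^{3/2}\le8C_0K^2$.

Each $a_t$ now takes one of $O(\log(2/\epsilon))$ values. For every sequence of at most $T^*$ pairs $(\ell_t,a_t)$, fix scores as in Theorem 5. Let $\mathcal R$ be the set of all resulting maps $r_t/V$ and $\psi_t/V$. Then $\log|\mathcal R|=O(T^*\log(2|\mathcal L|/\epsilon))$.

Replace TableUpdate by the usual boosting loop [12, 7]. Start from $f=f_{t-1}$. The tests are $\pm d_t$, together with $\pm r\circ f_{t-1}$ and $\pm r\circ f$ for $r\in\mathcal R$. While some test $w$ has $\mathbb E_D[w\cdot(e_y-f)]>\eta$, add $(\eta/K)w$ to $f$, project onto $\mathcal P$, and round to $\Gamma$.

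The addition and projection lower $\mathbb E_D\|e_y-f\|_2^2$ by at least $\eta^2/K$. Rounding raises it by at most $2K/N=\eta^2/(2K)$. So the loop ends within $4K/\eta^2$ steps. At that point (6) holds, whatever the future submissions are.

Restrict repairs to $\ell\in\mathcal L$. In the transcript, record the loss of each repair, and replace each table by the list of tests used. The logarithm of the number of transcripts is then $\mathrm{poly}(K,1/\epsilon)\log(2U|\mathcal L|)$. Repeat the union bound of Theorem 8, ranging over $\mathcal L$ in place of the tables $b$. ∎

### 4.2 Binary Labels and Cost-Sensitive Losses

When hunters only trade false positives against false negatives, there is a much lighter update that needs no recalibration.

Fix any $N\ge2$ and the grid $\{0,1/N,\dots,1\}$. Hunters and repairs use losses $\ell_v$ with $v$ an interior grid point. Here $f(x)$ denotes the predicted probability of $y=1$, and it takes values at the midpoints of the grid intervals. Let $A_v=\{x:f(x)>v\}$, so that $A_0=\mathcal X$ and $A_1=\emptyset$. For $A\subseteq\mathcal X$, let
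$$J_v(A)=\mathbb E_D[\mathbf 1_A(x)(y-v)].$$
This is additive in $A$, and affine in $v$ with slope in $[-1,0]$.

A submission $(g,h,\ell_v)$ defines the patched classifier $P=\{g=h=1\}\cup(A_v\cap\{g=0\})$. By (1), its holdout gain is $J_v(P)-J_v(A_v)$.

> **Algorithm 3: ClampUpdate$(f,P)$.**
> 1. Let $v_-$ and $v_+$ be the least and greatest interior grid points $v$ with $J_v(P)>J_v(A_v)$.
> 2. Choose a grid point $c_-\le v_-$ maximizing $J_{v_-}(P\cap A_{c_-})$, and a grid point $c_+\ge v_+$ maximizing $J_{v_+}(P\cup A_{c_+})$.
> 3. Let $P'=(P\cap A_{c_-})\cup A_{c_+}$. Return the model equal to $\max\{f,v_++\frac1{2N}\}$ on $P'$, and to $\min\{f,v_--\frac1{2N}\}$ elsewhere.

**Theorem 10.** Any sequence of ClampUpdates with positive holdout gains $G_t$ satisfies $\sum_tG_t^{3/2}\le5$. With ClampUpdate, Algorithm 2 therefore makes at most $8\epsilon^{-3/2}$ updates and pays at most $5$. The three numbered conclusions of Theorem 8 hold for the losses $\ell_v$ with
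$$n=O\big(\epsilon^{-7/2}\log(UN/\epsilon)+\epsilon^{-2}\log(1/\delta)\big).$$

The idea is that the model stays at least as good as every past patched classifier at every cost ratio. Each update must then raise a convex envelope.

*Proof.* Consider one update, with new level sets $A'_v$. We claim that $J_v(A_v')\ge J_v(P)$ at grid points in $[v_-,v_+]$, and that $J_v(A'_v)\ge J_v(A_v)$ at the others.

- If $v_-\le v\le v_+$, then $A'_v=P'$. This set is obtained from $P$ by removing $P\setminus A_{c_-}$ and adding $A_{c_+}\setminus P$. Comparing $c_-$ with $0$ gives $J_{v_-}(P\setminus A_{c_-})\le0$. Comparing $c_+$ with $1$ gives $J_{v_+}(A_{c_+}\setminus P)\ge0$. Both signs persist at $v$, because $J_v$ is nonincreasing in $v$.
- If $v<v_-$, then $A'_v$ adds $Y=(P\cap A_{c_-})\setminus A_v$ to $A_v$. Either $Y$ is empty, or $c_-<v$ and $J_v(Y)\ge J_{v_-}(Y)\ge0$ by comparing $c_-$ with $v$.
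- If $v>v_+$, then $A'_v$ removes $Y=A_v\setminus(P\cup A_{c_+})$ from $A_v$. Either $Y$ is empty, or $v<c_+$ and $J_v(Y)\le J_{v_+}(Y)\le0$ by comparing $c_+$ with $v$.

Let $H_t(v)=\max_{j\le t}J_v(P_j)$, a convex function on $[0,1]$ with slopes in $[-1,0]$. We show by induction that $J_v(\{f_t>v\})\ge H_t(v)$ at every interior grid point. Outside $[v_-,v_+]$, the old value was already at least $J_v(P_t)$ and $H_{t-1}(v)$, and it does not fall. At $v_-$ and $v_+$ we have $J_v(P_t)\ge H_{t-1}(v)$, and convexity extends this to the whole interval. There the new value is at least $J_v(P_t)=H_t(v)$.

For $t\ge2$, the function $u_t=H_t-H_{t-1}\ge0$ therefore has maximum at least $G_t$. Also $\sum_{t\ge2}u_t\le1$ pointwise. Integration by parts gives $\int_0^1u_t'H_t'\le u_t(0)$, so
$$\sum_{t\ge2}\int_0^1(u_t')^2\le\sum_{t\ge2}\Big(\int_0^1\big((H_{t-1}')^2-(H_t')^2\big)+2u_t(0)\Big)\le3.$$
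Finally, $G_t^{3/2}\le u_t(0)^{3/2}+\frac32\int_0^1u_t^{1/2}|u_t'|$. By Cauchy–Schwarz, $\sum_{t\ge2}G_t^{3/2}\le1+\frac32\sqrt3<4$, and $G_1\le1$.

An update is now described by its round, the submission or repair $(g,j,v)$ used, any payment, and four grid points. This takes $O(\log(UN/\epsilon))$ bits. The union bound of Theorem 8, over the $N-1$ losses in place of the tables $b$, gives the stated holdout size. ∎

## 5 Lower Bounds and Affordable Payments

A mechanism might try to anticipate submissions by training on its holdout set. The next lemma shows that this cannot help in the worst case.

**Lemma 11.** Let $(\omega,y)$ take finitely many values. Let $(g_t,h_t,\ell_t)_{t\le T}$ be submissions with two actions each, where $g_t$ and $h_t$ are functions of $\omega$. Let $\mathcal F_t=(g_1,h_1,\dots,g_{t-1},h_{t-1},g_t)$. Suppose that for every $t$ and every action $\alpha$ that is a function of $\mathcal F_t$,
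$$\mathbb E\big[g_t(\ell_t(\alpha,y)-\ell_t(h_t,y))\big]\ge2\epsilon.$$
Then for every mechanism on $\mathcal X=\mathbb N$, there are a distribution and a fixed sequence of $T$ submissions such that, with probability at least $0.99$, each has gain at least $\epsilon$ against the model it faces.

*Proof.* Give each $x\in\{1,\dots,M\}$ an independent copy $\omega_x$ of $\omega$. Let $\mathcal D$ draw $x$ uniformly and draw $y$ from its law given $\omega_x$. Submission $t$ uses the maps $x\mapsto g_t(\omega_x)$ and $x\mapsto h_t(\omega_x)$.

Fix $t$ and let
$$\kappa=\min_\alpha\mathbb E\big[g_t(\ell_t(\alpha,y)-\ell_t(h_t,y))\mid\mathcal F_t\big].$$
Its copies $\kappa_x$ are i.i.d. with mean at least $2\epsilon$.

Condition on the holdout set, the mechanism's coins, and $\mathcal F_t(\omega_x)$ for all $x$. This fixes the current model. The $\omega_x$ remain independent, and for $x$ outside the holdout set, $\omega_x$ is conditioned only on its own $\mathcal F_t$. So the gain is an average of $M$ conditionally independent terms in $[-1,1]$. All but $n$ of these terms have conditional mean at least $\kappa_x$.

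Apply Hoeffding's inequality to this average and to the average of the $\kappa_x$. As $M\to\infty$, the gain is at least $2\epsilon-o(1)$ with probability $1-o(1)$. Take a union bound over $t$, and then fix the $\omega_x$ by averaging. ∎

**Theorem 12.** Let $K\ge2$ and $\epsilon\le1/32$. The conclusion of Lemma 11 holds for some $T\ge\epsilon^{-3/2}/725$, using only two labels and cost-sensitive losses.

*Proof.* Let $m$ be the largest even integer with $m\le(8\epsilon)^{-1/2}$, and let $T=m^3/4$. Since $m\ge\frac12(8\epsilon)^{-1/2}$, we have $T\ge\epsilon^{-3/2}/725$.

We build a martingale $Z_t$ on $\{0,1/m,\dots,1\}$ with
$$Z_0=\tfrac12,\qquad\mathbb E(Z_t-\tfrac12)^2=\frac t{2m^3}.$$
For $t\le T$, this identity at time $t-1$ gives $\Pr[Z_{t-1}\in\{0,1\}]\le1/2$. So some interior point $v_t$ has $\Pr[Z_{t-1}=v_t]\ge1/(2m)$.

Using an independent coin, let $g_t$ indicate a subevent of $\{Z_{t-1}=v_t\}$ of probability exactly $1/(2m)$. Let $h_t$ be a fresh fair bit, and set
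$$Z_t=Z_{t-1}+g_t(2h_t-1)/m.$$
The variance grows by $1/(2m^3)$, as required. At the end, draw $y\sim\mathrm{Bernoulli}(Z_T)$. The conditional mean of $y$ given the first $t$ steps is then $Z_t$.

Take $\ell_t=\ell_{v_t}$. Any function $\alpha$ of $\mathcal F_t$ is, together with $g_t$, independent of $h_t$. By (1),
$$\mathbb E[g_t(\ell_t(\alpha,y)-\ell_t(h_t,y))]=\mathbb E\Big[g_t(h_t-\alpha)\frac{2h_t-1}m\Big]=\frac1{4m^2}\ge2\epsilon.$$
Lemma 11 applies. ∎

Under proportional payments, these $T$ submissions earn $T\epsilon=\Omega(T^{1/3})$. Conversely, by Theorem 6 and Hölder's inequality, the holdout gains of any $T$ updates of Algorithm 2 sum to $O(K^{4/3}T^{1/3})$.

We can now say exactly which payment rules admit a budget. Fix $K$ and $\mathcal X=\mathbb N$, and let $\pi:(0,1]\to[0,1]$ be nondecreasing. Suppose the organizer owes $\pi(G)$ for each submission whose gain $G$ is at least $\epsilon$. Call $\pi$ *affordable* if there is one finite budget with the following property. For every $\epsilon$ and $U$, some mechanism stays within the budget with probability at least $1/2$, on every distribution and against all hunters who make at most $U$ submissions.

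**Corollary 13.** A schedule $\pi$ is affordable if and only if $\pi(G)=O(G^{3/2})$.

*Proof.* Suppose $\pi(G)\le cG^{3/2}$. On the event in the proof of Theorem 8, every submission with gain $G\ge\epsilon$ is accepted with holdout gain at least $3G/4$. By Theorem 6, the total owed is at most $c(4/3)^{3/2}C_0K^2$.

Conversely, by Theorem 12, a valid budget is at least $\pi(\epsilon)\epsilon^{-3/2}/725$ for every $\epsilon\le1/32$. ∎

Finally, some polynomial dependence on the number of labels is unavoidable.

**Theorem 14.** If $K$ is a power of two, the conclusion of Lemma 11 holds with $T=K-1$ and $\epsilon=1/(8\sqrt{5K})$. Hence the factor $K^2$ in Theorem 8 cannot be replaced by $o(K^{1/4})$.

*Proof.* Let $y$ be uniform on $\mathbb F_2^{\log_2K}$, and let $\chi_1,\dots,\chi_{K-1}$ be the nontrivial $\pm1$-valued characters. Put $\beta=1/\sqrt{5K}$. Given $y$, draw independent $h_t\in\{\pm1\}$ with mean $\beta\chi_t(y)$. Let $g_t\equiv1$ and $\ell_t(\alpha,y)=\mathbf 1[\alpha\ne\chi_t(y)]$.

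The improvement of $h_t$ over an action $\alpha(h_1,\dots,h_{t-1})$ is $\frac12(\beta-\mathbb E[\alpha\chi_t(y)])$. Expanding $\alpha$ in its Fourier series gives
$$\mathbb E[\alpha\chi_t(y)]=\sum_J\hat\alpha(J)\beta^{|J|},$$
where $J$ ranges over the subsets of $\{1,\dots,t-1\}$ with $\prod_{j\in J}\chi_j=\chi_t$. Each such set has at least two elements, and at most $K^{i-1}$ of them have exactly $i$. By Cauchy–Schwarz and Parseval's identity,
$$\mathbb E[\alpha\chi_t(y)]\le\Big(\sum_{i\ge2}K^{i-1}\beta^{2i}\Big)^{1/2}=\beta/2.$$
The improvement is thus at least $\beta/4=2\epsilon$, so Lemma 11 applies. For these parameters, $T\epsilon^{3/2}=\Omega(K^{1/4})$. ∎
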